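# The Price of Implicit Regularization in Mirror Descent and the Degree of the Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent (MD) with potential $\|\cdot\|^\beta$ serves as a substitute for explicit regularization by the norm $\|\cdot\|$. On separable data, known results give it the same limiting direction for every degree $\beta$, provided that the regularization path has one. Without this proviso, we ask by what factor the norm of the iterates can asymptotically exceed the smallest norm achieving the same loss. We show that this *price* is governed by the degree. For $\beta\ge2$ it tends to $\beta/(\beta-1)$ as the dimension grows, whatever the norm. For $\ell_p$ norms it reaches $\beta/(\beta-1)$ if and only if $\beta\ge1+\alpha_p$, where $\alpha_p$ is the symmetry coefficient of the Bregman divergence of $|x|^p$. Below this critical degree, the Euclidean price is exactly $2/\sqrt{\beta-1}$. These results hold in discrete time for every constant step size, and one smooth loss yields all the lower bounds. The factor $\beta/(\beta-1)$ is also approached, at finite times, in ordinary logistic regression.

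## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. A standard way to describe this choice is to compare the iterates with explicitly regularized solutions. For separable linear classification, Ji et al. (2020) proved that gradient descent (GD) and the $\ell_2$ regularization path have the same limiting direction whenever either has one. Sun, Gatmiry, Ahn and Azizan (2023) studied mirror descent (MD) with a homogeneous potential $\|\cdot\|^\beta$. They showed that if the regularization path of $\|\cdot\|$ has a limiting direction, then MD converges to that direction.

Such a potential has two ingredients, a norm and a degree, and this conclusion involves only the norm. Moreover, the limiting direction need not exist (Ji et al., 2020). When it does exist, it says nothing about iterates that are stopped early. We therefore ask:

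> Given the loss that it achieves, how many times larger than necessary can the norm of an MD iterate be?

We call the worst asymptotic value of this factor the *price* of the potential. The norm selects the regularization path, and we find that the degree determines how far MD can overshoot it. Table 1 summarizes the results.

| Norm | Degree | Price as the dimension grows |
|---|---|---|
| any | $\beta\ge2$ | $\beta/(\beta-1)$ |
| $\ell_p$ | $\beta\ge1+\alpha_p$ | $\beta/(\beta-1)$ |
| $\ell_2$ | $\beta\le2$ | $2/\sqrt{\beta-1}$ |
| $\ell_p$ | $\beta<1+\alpha_p$ | below $\beta/(\beta-1)$, and of order $(\beta-1)^{-1/\min(p,2)}$ as $\beta\downarrow1$ |

**Table 1: Summary of results.** The critical degree $1+\alpha_p$ is $2$ for $p=2$ and $3-\sqrt3$ for $p\in\{4/3,4\}$.

### 1.1 Our contributions

- In Section 3.1 we state the results of Table 1. They show that GD has price $2$ and that $p$-GD, which uses the potential $\|\cdot\|_p^p$, has price $p/(p-1)$. No homogeneous potential in dimension at least two has price $1$.
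- In Section 3.2 we prove upper bounds that need neither a small step size nor a limiting direction. Below the critical degree they improve on the usual comparison of Bregman divergences. For the Euclidean norm, the improvement is by an unbounded factor as $\beta\downarrow1$.
- In Sections 3.3 and 3.4 we prove the lower bounds. We make MD retrace a prescribed polygon at infinitely many scales on a fixed dataset, and we construct extremal polygons.

### 1.2 Related work

**Limiting directions.** Soudry et al. (2018) showed that GD maximizes the margin for exponentially tailed losses. Work following Sun et al. (2023) covers non-homogeneous potentials (Pesme et al., 2024), homogeneous networks (Jacobs and Montúfar, 2026), and normalization with momentum (Yang et al., 2026). In these results the degree affects the rate of convergence.

**Comparison of paths.** The constant $\beta/(\beta-1)$ appears in Sun et al. (2023, Section 3.2), in a bound on $\|w_t\|/\log t$ for the exponential loss. Our general upper bound adapts their argument. For GD, the factor $2$ is a familiar upper bound (Wu et al., 2025; Paik et al., 2025). Paik et al. also compare MD with penalized solutions for strongly convex potentials, and Vaškevičius et al. (2020) and Wegel et al. (2025) compare statistical risks. Suggala et al. (2018) and Wu et al. (2025) give examples in which the two Euclidean paths differ. To our knowledge, the matching lower bounds on separable data, the smaller constants at low degree, and the critical degree are new.

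**Asymmetry of Bregman divergences.** Bauschke et al. (2017) introduced the symmetry coefficient to describe admissible step sizes. Kindermann (2018) and Nilsson and Giselsson (2025) studied it for powers of norms. Here it marks a transition that does not depend on the step size.

## 2 Background

### 2.1 Problem setting

We absorb the labels into the inputs $x_1,\dots,x_n\in\mathbb R^d$, which may repeat, and minimize
$$L(w)=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle).$$
Throughout, $\ell$ is convex, differentiable and strictly decreasing, with infimum $0$. The data are separable: some $w$ has $\langle x_i,w\rangle>0$ for all $i$.

### 2.2 Preliminaries on mirror descent

**Assumption 1.** The potential is $\psi=\|\cdot\|^\beta/\beta$ for a norm $\|\cdot\|$ and a degree $\beta>1$. It is differentiable and strictly convex.

Up to scaling, this covers the potentials of Sun et al. (2023). Write $\beta^*=\beta/(\beta-1)$ and let $\|\cdot\|_*$ be the dual norm. The conjugate $\psi^*=\|\cdot\|_*^{\beta^*}/\beta^*$ is also differentiable and strictly convex. Its gradient $W=\nabla\psi^*$ is continuous and positively homogeneous of degree $\beta^*-1=1/(\beta-1)$. Moreover, $\|W(\theta)\|=\|\theta\|_*^{\beta^*-1}$, and $W(\theta)/\|W(\theta)\|$ is the gradient of $\|\cdot\|_*$ at $\theta\ne0$.

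With step size $\eta>0$, the algorithm is
$$\theta_{t+1}=\theta_t-\eta\nabla L(w_t),\qquad w_t=W(\theta_t).\tag{MD}$$

**Assumption 2.** The gradients $\nabla L(w_t)$ are bounded along the run.

This holds for every $\eta$ if $\ell$ is Lipschitz. It also holds whenever $L(w_t)$ is nonincreasing.

For the $\ell_p$ norm with $1<p<\infty$, put $q=p/(p-1)$ and let $J(x)=\operatorname{sign}(x)|x|^{q-1}$ act coordinatewise. Then $W(\theta)=\|\theta\|_q^{\beta^*-q}J\theta$. We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Definition 1** (Bauschke et al., 2017). The **symmetry coefficient** of $f=|\cdot|^p$ on $\mathbb R$ is $\alpha_p=\inf_{x\ne y}D_f(x,y)/D_f(y,x)$.

Conjugation swaps the arguments of a Bregman divergence, so $\alpha_p=\alpha_q$. Let $\phi(x)=|1+x|^q-1-qx$. This is the divergence of $|\cdot|^q$ at the pair $(1+x,1)$, and $x\phi'(x)$ is the sum of the divergences in both orders. Homogeneity and continuity therefore give
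$$k_p:=1+\frac1{\alpha_p}=\sup_{x\ne0}\frac{x\phi'(x)}{\phi(x)}<\infty,\qquad\text{and}\qquad \beta\ge1+\alpha_p\iff\beta^*\le k_p.\tag{1}$$
Setting one argument to zero in Definition 1 shows that $1+\alpha_p\le\min(p,q)$. Thus the common choices $\beta=p$ and $\beta=2$ both satisfy $\beta\ge1+\alpha_p$.

### 2.3 The price of implicit regularization

The regularization path is $\bar w(B)=\arg\min_{\|w\|\le B}L(w)$. The smallest radius at which it does as well as every iterate up to time $T$ is
$$\rho_T=\min\Big\{\|u\|:\ L(u)\le\min_{t\le T}L(w_t)\Big\}.$$
When the loss is nonincreasing, $\|w_T\|\ge\rho_T$, with equality exactly when $w_T$ lies on the path.

**Definition 2.** The **price** of $\psi$ is
$$\kappa(\psi)=\sup\ \limsup_{T\to\infty}\frac{\|w_T\|}{\rho_T}.$$
The supremum is over datasets, losses, step sizes and initializations satisfying Assumption 2. We write $\kappa_p(\beta)$ for the supremum over $d$ of the price of $\|\cdot\|_p^\beta/\beta$ on $\mathbb R^d$.

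**Remark 3.** Suppose that the loss is nonincreasing and that both paths converge to a common direction of positive margin. Then $\|w_T\|/\rho_T\to1$. Otherwise, some $w_T$ would have a larger margin than $\bar w(\rho_T)$ on every data point, and hence a smaller loss. So the asymptotic price cannot be seen in the setting of earlier convergence theorems.

## 3 The Price of a Homogeneous Potential

### 3.1 Main theoretical results

We begin with the $\ell_p$ norms.

**Theorem 4.** *Let $1<p<\infty$.*

*(a) If $\beta\ge1+\alpha_p$, then $\kappa_p(\beta)=\beta/(\beta-1)$. If $\beta<1+\alpha_p$, then $\kappa_p(\beta)<\beta/(\beta-1)$.*

*(b) For $1<\beta\le2$, we have $\kappa_2(\beta)=2/\sqrt{\beta-1}$.*

*(c) As $\beta\downarrow1$ with $p$ fixed, $\kappa_p(\beta)=\Theta\big((\beta-1)^{-1/\min(p,2)}\big)$.*

In high dimension, no norm is cheaper than the Euclidean one.

**Theorem 5.** *Let $\psi$ satisfy Assumption 1 on $\mathbb R^d$.*

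*(a) If $d\ge2$, then $1<\kappa(\psi)\le\beta/(\beta-1)$.*

*(b) For every $\varepsilon>0$ there is $d_0$, depending only on $\beta$ and $\varepsilon$, such that $\kappa(\psi)\ge\kappa_2(\beta)-\varepsilon$ whenever $d\ge d_0$.*

*In particular, for $\beta\ge2$ the price tends to $\beta/(\beta-1)$ as $d\to\infty$, uniformly over norms.*

Hence, for $0<\varepsilon\le1$, a dimension-free price of at most $1+\varepsilon$ is obtained exactly when $\beta\ge1+1/\varepsilon$.

By Remark 3, the standard losses cannot produce an overshoot in the limit. They do produce it at finite times.

**Theorem 6.** *Let $\ell$ be the exponential or logistic loss, and let $\psi=\|\cdot\|_p^\beta/\beta$ with $\beta\ge1+\alpha_p$. For every $c<\beta/(\beta-1)$ there is a separable dataset with the following property. For $w_0=0$ and every sufficiently small $\eta$, some iterate $w_T$ classifies all the data correctly and satisfies $\|w_T\|>c\rho_T$.*

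### 3.2 Upper bounds

We rescale the dual trajectory by its current norm and pass to a limit.

**Lemma 7.** *For a run satisfying Assumptions 1 and 2, let $\kappa=\limsup_T\|w_T\|/\rho_T$. Then $1\le\kappa\le\beta^*$. Moreover, there exist a vector $u$ with $\|u\|=1/\kappa$ and a continuous curve $\Gamma$ from $0$ to a point $b$ with $\|b\|_*=1$, such that for all $a,a'\in\Gamma$,*
$$\langle b-a,u\rangle\ge\frac{1-\|a\|_*^{\beta^*}}{\beta^*},\tag{2}$$
$$\langle b-a,W(a')\rangle\ge0.\tag{3}$$

The bound $\kappa\le\beta^*$ is the case $a=0$ of (2). Inequality (3) is specific to classification. Late iterates classify the data correctly up to a vanishing relative error, and every dual step is a positive combination of data points.

If $\kappa=\beta^*$, then $u=W(b)/\beta^*$, and (2) forces $\langle a,W(b)\rangle\le\|a\|_*^{\beta^*}$ along $\Gamma$. The curve must therefore turn at a rate that increases with $\beta^*$, while (3) limits how fast it can turn. For low degrees these requirements conflict.

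**Proposition 8.** *The following upper bounds hold.*

*(a) If $\beta<1+\alpha_p$, then $\kappa_p(\beta)<\beta^*$.*

*(b) If $\beta\le2$, then $\kappa_2(\beta)\le2/\sqrt{\beta-1}$.*

*(c) For all $\beta$, we have $\kappa_p(\beta)\le C_p(\beta^*)^{1/\min(p,2)}$, where $C_p$ depends only on $p$.*

Both results are proved in Appendix A.

### 3.3 Making mirror descent follow a polygon

Our hard instances make MD attend to the data points one at a time. It then performs successive Bregman projections onto half-spaces, as in the method of Bregman (1967).

**Definition 9.** Given $y_0,\dots,y_N\in\mathbb R^d$, put $y_{-1}=0$ and
$$z_j=y_j-y_{j-1},\qquad v_j=W(y_j),\qquad m_j=\langle z_j,v_j\rangle.$$
These points form a **chain** if, for all $0\le i,j\le N$ and $0<s\le1$,
$$\langle z_j,W(y_{i-1}+sz_i)\rangle>0,\tag{C1}$$
$$\langle z_j,W(y_{i-1}+sz_i)\rangle>m_j\quad\text{if }j<i.\tag{C2}$$
A vector $u$ is **feasible** if $\langle z_j,u\rangle\ge m_j$ for all $j$. The **value** of the chain is the largest ratio $\|v_N\|/\|u\|$ over feasible $u$.

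By (C2), once the polygon meets a constraint it never violates that constraint again.

Following an idea in the non-convergence example of Ji et al. (2020), we use a loss whose behavior changes at widely separated scales. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$\ell_\star(s)=\int_s^\infty\sum_{k\ge1}\frac1{(k!)^2}\,\chi\Big(\frac{r-k!}{(k-1)!}\Big)\,dr.$$
This loss is smooth, convex, Lipschitz and strictly decreasing to $0$.

**Proposition 10.** *Suppose that $\psi$ has a chain of value greater than $c>0$.*

*(a) There are a separable dataset and $\delta>0$ such that, with the loss $\ell_\star$, we have $\|w_T\|>c\rho_T$ for infinitely many $T$. This holds for every $\eta>0$, every $w_0$, and every potential of degree $\beta$ that satisfies Assumption 1 and whose norm is within a factor $1+\delta$ of that of $\psi$.*

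*(b) For the exponential or logistic loss, there is a separable dataset with the property stated in Theorem 6.*

The proof is in Appendix B.

### 3.4 Extremal chains

**Proposition 11.** *The following chains exist.*

*(a) Every potential satisfying Assumption 1 with $d\ge2$ has a chain of value greater than $1$.*

*(b) For $\ell_p$ and $\beta\le p$, there are chains of value greater than any given $c<q\big(\frac{p-1}{\beta-1}\big)^{1/p}$.*

*(c) For $\ell_p$ and $\beta\ge1+\alpha_p$, there are chains of value greater than any given $c<\beta^*$.*

*In (b) and (c), the dimension depends on $c$.*

The chain in (b) switches on coordinates through a sliding window. The chain in (c) comes from a product of independent random variables, a familiar device in the martingale theory of Banach spaces (see Pisier, 2016). In each round, a small fraction of the coordinates is multiplied by $1+x$, and the others drift slightly. Optimizing over $x$ produces the supremum in (1). Both constructions are in Appendix C, and Appendix D deduces Theorems 4–6.

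## 4 Conclusion and Future Work

We determined how much norm MD can waste relative to explicit regularization on separable data. From the critical degree upward, the answer in high dimension depends on the degree alone. Below the critical degree, it also depends on the geometry of the norm. Two questions remain.

- For $p\ne2$ and $\beta<1+\alpha_p$, we have not found the exact value of $\kappa_p(\beta)$.
- Our datasets repeat points with very unequal multiplicities. It would be useful to know how the price depends on the sample size and the margin.

## Appendix A. Proofs for Section 3.2

### A.1 Proof of Lemma 7

**Growth.** Write $g_t=\theta_{t+1}-\theta_t=\sum_ic_{t,i}x_i$, where $c_{t,i}=-\eta\ell'(\langle x_i,w_t\rangle)/n>0$. Put $S_T=\sum_{t<T}\sum_ic_{t,i}$. If $S_T$ were bounded, then $\theta_t$ would converge and each $c_{t,i}$ would have a positive limit, which is impossible. So $S_T\to\infty$.

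Let $\hat\gamma>0$ be the maximum margin and $C=\max_i\|x_i\|_*$. Pairing with the maximum-margin direction and using the triangle inequality gives
$$\hat\gamma S_T\le\|\theta_T-\theta_0\|_*\le\sum_{t<T}\|g_t\|_*\le CS_T.$$
Hence $r_T:=\|\theta_T\|_*\to\infty$, and the polygon through $\theta_0,\dots,\theta_T$ has length $O(r_T)$.

**Comparison.** The steps $g_t$ are bounded, and $W$ is homogeneous and uniformly continuous on bounded sets. Therefore $\|w_{t+1}-w_t\|=o(r_t^{\beta^*-1})$, and
$$E_T:=\sum_{t<T}\|g_t\|_*\|w_{t+1}-w_t\|=o(r_T^{\beta^*}).$$
Suppose that $L(u)\le\min_{t\le T}L(w_t)$. For $t<T$, convexity of $L$ gives $\langle g_t,u\rangle\ge\langle g_t,w_t\rangle$. Convexity of $\psi^*$ gives $\langle g_t,w_{t+1}\rangle\ge\psi^*(\theta_{t+1})-\psi^*(\theta_t)$. Summing, we obtain for every $s\le T$
$$\langle\theta_T-\theta_s,u\rangle\ge\psi^*(\theta_T)-\psi^*(\theta_s)-E_T.\tag{4}$$
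Let $u_T$ attain $\rho_T$. Taking $u=u_T$ and $s=0$ shows that $\rho_T\ge(1-o(1))\|w_T\|/\beta^*$. Thus $\kappa\le\beta^*$ and $\rho_T\to\infty$.

**Positivity.** Since $\rho_T\to\infty$ and $\inf L=0$, we have $\min_{t\le T}L(w_t)\to0$. Let $t^*=t^*(T)$ attain this minimum. For large $T$, all margins of $w_{t^*}$ are positive.

Taking $u=w_{t^*}$ and $s=t^*$ in (4) gives $D_{\psi^*}(\theta_T/r_T,\theta_{t^*}/r_T)\to0$. Both arguments are bounded, so strict convexity forces their difference to vanish. Hence $\|w_T-w_{t^*}\|=o(\|w_T\|)$. It follows that $\kappa\ge1$ and that $\langle x_i,w_T\rangle\ge-o(\|w_T\|)$ for each $i$.

The vector $\theta_T-\theta_s$ is a nonnegative combination of the $x_i$ with total weight $O(r_T)$. Therefore
$$\min_{s,s'\le T}\langle\theta_T-\theta_s,w_{s'}\rangle\ge-o(r_T^{\beta^*}).\tag{5}$$

**Limit.** Take a subsequence along which $\|w_T\|/\rho_T\to\kappa$ and $u_T/\|w_T\|$ converges to some $u$. The polygons through $(\theta_s/r_T)_{s\le T}$ have bounded length and vanishing steps. Parametrize them at constant speed. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to a curve $\Gamma$ from $0$ to a unit vector $b$. Dividing (4) and (5) by $r_T^{\beta^*}=r_T\|w_T\|$ gives (2) and (3). ∎

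### A.2 Proof of Proposition 8

Take $u$, $b$ and $\Gamma$ from Lemma 7. By continuity, $\Gamma$ contains a point of every dual norm in $[0,1]$.

**(a)** Put $k=k_p$, so that $2\le k<\beta^*$. Integrating the bound $x\phi'(x)\le k\phi(x)$ gives $\phi(\lambda x)\le\lambda^k\phi(x)$ for $\lambda\ge1$. Let $D$ be the Bregman divergence of $\|\cdot\|_q^q$. Applying the last inequality in each coordinate, and using continuity where a coordinate of $a$ vanishes, we get
$$D(a+\lambda(b-a),a)\le\lambda^kD(b,a).$$
Choose $a\in\Gamma$ with $\|a\|_q^q=1-\delta$, where $0<\delta<1$. By (3), $\langle b-a,Ja\rangle\ge0$. Hence
$$\|a+\lambda(b-a)\|_q^q\le1+(\lambda^k-1)\delta-q(\lambda^k-\lambda)\langle b-a,Ja\rangle\le1+(\lambda^k-1)\delta.$$
Now write $a+\lambda(b-a)=b+(\lambda-1)(b-a)$, pair this vector with $u$, and apply (2) at $0$ and at $a$. This yields
$$\beta^*\|u\|_p\ge\frac{1+(\lambda-1)\big(1-(1-\delta)^{\beta^*/q}\big)}{\big(1+(\lambda^k-1)\delta\big)^{1/q}}=1+\frac\delta q\big(\beta^*(\lambda-1)-(\lambda^k-1)\big)+O(\delta^2).$$
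Since $\beta^*>k$, the coefficient of $\delta$ is positive for some $\lambda>1$. Fixing this $\lambda$ and a small $\delta$, we obtain a lower bound greater than $1$ that depends only on $p$ and $\beta$.

**(b)** Fix $m\ge1$. For $0\le i<m$, choose $a_i\in\Gamma$ with $\|a_i\|_2^2=i/m$, and put $d_i=b-a_i$. By (3), $\langle a_i,d_j\rangle\ge0$ for all $i,j$. Hence
$$\langle d_i,d_j\rangle\le\langle b+a_j,d_j\rangle=1-j/m.$$
By symmetry, $\langle d_i,d_j\rangle\le1-\max(i,j)/m$. The right side is the inner product of $\mathbf 1_{[i/m,1]}$ and $\mathbf 1_{[j/m,1]}$ in $L^2[0,1]$.

Let $f(s)=\frac12s^{\beta^*/2-1}$. Then (2) reads $\langle d_i,u\rangle\ge\int_{i/m}^1f$. As $\beta^*\ge2$, the function $f$ is continuous, nonnegative and nondecreasing. It is therefore a uniform limit of functions $f_m=\sum_ic_i\mathbf 1_{[i/m,1]}$ with $c_i\ge0$. Thus
$$\int_0^1f_mf\le\Big\langle\sum_ic_id_i,u\Big\rangle\le\|f_m\|_{L^2}\|u\|_2.$$
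Letting $m\to\infty$ gives $\|u\|_2\ge\|f\|_{L^2}=\sqrt{\beta-1}/2$.

**(c)** Choose $a\in\Gamma$ with $\|a\|_q=1-1/\beta^*$. Pairing with $W(a)$ and using (3) gives $\|(a+b)/2\|_q\ge\|a\|_q$.

Uniform convexity of $\ell_q$ (Hanner, 1956) states that $\|(a+b)/2\|_q\le1-c_q\|b-a\|_q^{\max(q,2)}$ on the unit ball, with $c_q>0$ independent of the dimension. Hence $\|b-a\|_q\le(c_q\beta^*)^{-1/\max(q,2)}$. On the other hand, (2) gives $\|b-a\|_q\|u\|_p\ge(1-1/e)/\beta^*$. The claim follows because $1-1/\max(q,2)=1/\min(p,2)$. ∎

## Appendix B. Proofs for Section 3.3

### B.1 A priority rule determines the path

Fix a chain, and let $\sigma(s)=\min(1,\max(0,s))$. Consider a path $\pi:[0,N+1]\to\mathbb R_+^{N+1}$ with nondecreasing coordinates and $\sum_j\pi_j(\tau)=\tau$. Its coordinates are $1$-Lipschitz. Put
$$y(\tau)=\sum_j\pi_j(\tau)z_j,\qquad\mu_j(\tau)=\langle z_j,W(y(\tau))\rangle/m_j.$$
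We say that $i$ **has priority over** $j$ at $\tau$ if $\mu_i(\tau)<1$ and one of the following holds:

- (P1) $\mu_j(\tau)>1$;
- (P2) $j>i$ and $\mu_j(\tau)>0$.

**Lemma 12.** *Suppose that $\pi_j$ is constant near $\tau$ whenever some index has priority over $j$ at $\tau$. Then $\pi_j(\tau)=\sigma(\tau-j)$ for all $j$ and $\tau$.*

**Proof.** By strict convexity of $\psi^*$,
$$s\mapsto\langle z,W(y+sz)\rangle\ \text{ is strictly increasing for all $y$ and all }z\ne0.\tag{6}$$

*The first segment.* Let $[0,\tau_0)$ be the maximal initial interval on which $\mu_0<1$. By (P2), we have $\pi_j'\mu_j\le0$ almost everywhere on it for each $j\ge1$. Also $y(\tau)\ne0$ for $\tau>0$, because $\langle y(\tau),v_0\rangle>0$ by (C1). Hence, almost everywhere on this interval,
$$\frac d{d\tau}\|y\|_*=\sum_j\frac{\pi_j'\,m_j\mu_j}{\|W(y)\|}\le\pi_0'\|z_0\|_*.$$
Integrating and pairing with $\hat v_0=v_0/\|v_0\|$ gives
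$$\pi_0\|z_0\|_*\ge\|y\|_*\ge\pi_0\|z_0\|_*+\sum_{j\ge1}\pi_j\langle z_j,\hat v_0\rangle.$$
By (C1), $\pi_j=0$ for $j\ge1$. Thus $\mu_0=\tau^{\beta^*-1}$ on this interval, and $\tau_0=1$.

*Later segments.* Let $\tau^*\ge1$ be the largest time up to which the formula holds. Suppose that $\tau^*=i+s$ with $i\in\{1,\dots,N\}$ and $0\le s<1$. Then $y(\tau^*)=y_{i-1}+sz_i$. At this time $\mu_i<1$ by (6). Also $\mu_j>0$ for $j>i$ by (C1), and $\mu_j>1$ for $j<i-1$ by (C2).

So on a short interval after $\tau^*$, only $\pi_{i-1}$ and $\pi_i$ can move. On this interval $\mu_i<1$, $\pi_i<1$, and
$$y=y_{i-1}+\pi_iz_i+(\pi_{i-1}-1)z_{i-1}.$$
Wherever $\pi_{i-1}>1$, properties (6) and (C2) give $\mu_{i-1}>1$, so $\pi_{i-1}$ is locally constant. A continuous function that starts at $1$ and is locally constant wherever it exceeds $1$ never exceeds $1$. Hence only $\pi_i$ moves, contradicting the choice of $\tau^*$. ∎

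### B.2 Proof of Proposition 10

Along the path of Lemma 12, property (6) gives $\min_j\mu_j(\tau)<1$ for $\tau<N+1$. By continuity and compactness, we can therefore fix a vector $u$, a time $\bar\tau\in(0,N+1)$ and $\varepsilon_0\in(0,1/2)$ such that, along this path,
$$\langle z_j,u\rangle\ge(1+\varepsilon_0)m_j\ \text{ for all }j,\qquad\|W(y(\bar\tau))\|>c\|u\|,\qquad\min_j\mu_j\le1-2\varepsilon_0\ \text{ on }[0,\bar\tau].\tag{7}$$

**(a)** Let $k\ge2$ and $R=k!$. The definition of $\ell_\star$ gives the following bounds.

- If $s\le R$, then $|\ell_\star'(s)|\ge R^{-2}$. In particular, $\ell_\star((1-\varepsilon_0)R)\ge\varepsilon_0/R$.
- If $s\ge2R/k$, then $|\ell_\star'(s)|\le2R^{-2}$.
- If $s\ge(1+1/k)R$, then $|\ell_\star'(s)|\le2(kR)^{-2}$ and $\ell_\star(s)\le4/(kR)$.

For an integer $P\ge2$, let the dataset contain $P^{N-j}$ copies of $z_j/m_j$ for each $j$. It is separated by $v_0$, and $n\le(N+1)P^N$.

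Suppose that for every $P$ the claim fails for this dataset and $\delta=1/P$. For each $P$, choose a run in which $\|w_T\|>c\rho_T$ holds only finitely often. Write $\theta_t=\theta_0+\sum_jA_j(t)z_j$, where $A_j(0)=0$ and
$$A_j(t+1)-A_j(t)=\frac{\eta P^{N-j}}{nm_j}\,\big|\ell_\star'(\langle z_j,w_t\rangle/m_j)\big|.$$
These increments are bounded, and $\sum_jA_j(t)\to\infty$ as in Appendix A.1. Choose $k\ge P^{N+1}$ so large that each of the following is at most $R^{\beta-1}/P$:

- the norm $\|\theta_0\|_*$;
- every increment of $\sum_jA_j$;
- the sum $\sum_jA_j(T)$, for every $T$ with $\|w_T\|>c\rho_T$.

*The rescaled limit.* Put $\tau_t=\sum_jA_j(t)/R^{\beta-1}$, and interpolate the map $\tau_t\mapsto A(t)/R^{\beta-1}$ linearly. These paths have $1$-Lipschitz coordinates. Along a subsequence $P\to\infty$, they converge uniformly on $[0,N+1]$ to a path $\pi$.

If differentiable convex functions converge pointwise to a differentiable function, their gradients converge uniformly on compact sets (Rockafellar, 1970, Theorem 25.7). Apply this to the conjugate potentials of the chosen runs. By homogeneity,
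$$w_t/R-W(y(\tau_t))\to0\quad\text{uniformly over }\tau_t\le N+1.\tag{8}$$

Suppose that $i$ has priority over $j$ at $\tau$. The defining inequalities hold with uniform slack near $\tau$. By (8) and the bounds on $\ell_\star'$, the ratio of the increment of $A_j$ to that of $A_i$ is there $O(P^Nk^{-2})$ in case (P1) and $O(1/P)$ in case (P2). Both tend to zero, so $\pi_j$ is constant near $\tau$. Hence $\pi$ is the path of Lemma 12.

*The overshoot.* Let $T$ be the last time with $\tau_T\le\bar\tau$. By (7) and (8), for large $P$ every $w_t$ with $t\le T$ has some margin at most $(1-\varepsilon_0)R$. Since $n=o(k)$,
$$\min_{t\le T}L(w_t)\ge\frac{\varepsilon_0}{nR}\ge\frac4{kR}\ge L(Ru).$$
Thus $\rho_T\le(1+o(1))R\|u\|$, whereas $\|w_T\|/R\to\|W(y(\bar\tau))\|$. By (7), $\|w_T\|>c\rho_T$ for large $P$. The choice of $k$ then forces $\tau_T\le1/P$, which contradicts $\tau_T\to\bar\tau$.

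**(b)** For both losses, $\ell(s)$ and $|\ell'(s)|$ lie between $\frac12e^{-\max(s,0)}$ and $e^{-s}$. Put $\lambda_j=P^{N+1-j}$, and let the dataset contain $\lceil e^{\lambda_j}\rceil$ copies of $\lambda_jz_j/m_j$.

Suppose that for every $P$ the claim fails for arbitrarily small step sizes. Write $\theta_t=\sum_jA_j(t)z_j$, where $A_j$ accumulates the updates due to the $j$th point. Choose a failing step size so small that the increments of $\sum_jA_j$ are at most $1/P$ while this sum is at most $N+1$. Extract a limit path as in (a), now with $R=1$.

In terms of the current values $\mu_j=\langle z_j,w_t\rangle/m_j$, the ratio of the increments of $A_j$ and $A_i$ is at most
$$O(P^N)\exp\big(\lambda_j(1-\mu_j)-\lambda_i\min(1-\mu_i,1)\big).$$
This tends to zero under (P1). It also does under (P2), because then $\lambda_j\le\lambda_i/P$. So Lemma 12 applies.

Define $T$ as in (a). For large $P$ and all $t\le T$, we have $nL(w_t)\ge\frac12e^{\varepsilon_0P}$, while $nL(u)\le2(N+1)$. Hence $\rho_T\le\|u\|$ and $\|w_T\|>c\rho_T$. By (C1), $w_T$ also classifies the data correctly. This contradicts the choice of the step size. ∎

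## Appendix C. Proofs for Section 3.4

### C.1 Proof of Proposition 11(a)

Take linearly independent $z_0,z$ of dual norm $1$. Let $N=1$ and $z_1=z_0+\delta z$, with $0<\delta<1/3$. For $y=z_0+sz_1$ with $s\in[0,1]$, put $\hat w=W(y)/\|W(y)\|$. Then
$$1+s-s\delta\le\|y\|_*=\langle y,\hat w\rangle\le(1+s)\langle z_0,\hat w\rangle+s\delta.$$
So $\langle z_0,\hat w\rangle\ge1-2s\delta$ and $\langle z_1,\hat w\rangle\ge1-3\delta$. Together with homogeneity, this gives (C1). If $\delta$ is small, then for all $s\in(0,1]$,
$$\langle z_0,W(y)\rangle\ge(1+s/2)^{\beta^*-1}(1-2s\delta)>1=m_0,$$
which is (C2).

Thus $v_1$ is feasible, and constraint $0$ is slack at $v_1$. If $v_1$ minimized $\psi$ over the feasible set, then $\nabla\psi(v_1)=z_0+z_1$ would be a multiple of $z_1$. It is not, so the value exceeds $1$. ∎

### C.2 Proof of Proposition 11(b)

Here $\omega:=\beta^*/q-1\ge0$. Fix $M\ge2$ and $d=N+M-1$, and set
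$$y_j[i]=\sigma\big((j+M-i)/M\big),\qquad1\le i\le d.$$
For $j\ge1$, the vector $z_j$ equals $1/M$ on coordinates $j,\dots,j+M-1$ and vanishes elsewhere.

Every coordinate of $W(y)=\|y\|_q^{q\omega}Jy$ is nondecreasing along the polygon. For $j<N$, coordinate $j+1$ lies in the support of $z_j$ and increases strictly just after $y_j$. This proves (C2). Adding $\delta>0$ to every coordinate of $y_0,\dots,y_N$ preserves this argument and ensures (C1). Since all $m_j>0$, a vector that is feasible at $\delta=0$ remains feasible after multiplication by $1+o(1)$ as $\delta\to0$. We may therefore estimate the value at $\delta=0$.

We have $j\le\|y_j\|_q^q\le j+M$. For $j\ge1$ it follows that
$$m_j\le B_M(j+M)^\omega,\qquad\text{where }B_M=\frac1M\sum_{i=1}^M(i/M)^{q-1}.$$
Hence the vector $u[i]=v_0[i]+B_M(i+M)^\omega$ is feasible. As $N\to\infty$,
$$\|v_N\|_p\sim N^{\omega+1/p},\qquad\|u\|_p\sim B_M(p\omega+1)^{-1/p}N^{\omega+1/p}.$$
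Finally, $p\omega+1=(p-1)/(\beta-1)$, and $B_M\to1/q$ as $M\to\infty$. ∎

### C.3 Proof of Proposition 11(c)

Let $1<c<\beta^*$. Since $c$ is arbitrary, it suffices to find chains of value at least $c-o(1)$.

**Parameters.** By (1), there is $x\ne0$ with $x\phi'(x)/\phi(x)>c$. For $\nu>0$, define
$$h(s)=\nu+x\big(J(1+xs)-1\big),\qquad0\le s\le1.$$
This function is positive and strictly increasing, and
$$\frac{h(1)}{\int_0^1h}=\frac{q\nu+x\phi'(x)}{q\nu+\phi(x)}.$$
Choose $\nu$ so that this ratio lies in $(c,\beta^*)$. Then choose an integer $M>\max(1,|x|)$ so large that the Riemann sums $h_-=\frac1M\sum_{i=0}^{M-1}h(i/M)$ and $h_+=\frac1M\sum_{i=1}^Mh(i/M)$ satisfy
$$c\,h_+<h(1)<\beta^*h_-.\tag{9}$$
Below, $\varepsilon>0$ is small and $K$ is a large integer. Implied constants do not depend on $\varepsilon$, $K$, or the position along the chain.

**One factor.** For $s\in[0,1]$, let
$$\xi(s)=\Big((1-\varepsilon)^{1/q}\big(1+\varepsilon(\nu-x)s\big),\ \varepsilon^{1/q}(1+xs)\Big)\in\mathbb R^2.$$
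Its derivative $\xi'$ is constant. Put $F(s)=\|\xi(s)\|_q^q$ and $f(s)=\langle\xi',J\xi(s)\rangle=F'(s)/q$. Direct computation gives
$$f(s)-\varepsilon h(s)=\varepsilon(\nu-x)\big[(1-\varepsilon)J(1+\varepsilon(\nu-x)s)-1\big].$$
The right side is $O(\varepsilon^2)$ and nondecreasing in $s$. In particular, $f>0$. We also have $F(0)=1$ and
$$\Lambda:=F(1)=1+q\varepsilon\int_0^1h+O(\varepsilon^2),\qquad\langle\xi(s'),J\xi(s)\rangle=F(s)+(s'-s)f(s)=1+O(\varepsilon).$$

**The chain.** Define
$$\zeta(t)=\bigotimes_{l=0}^K\xi(\sigma(t-l))\quad(0\le t\le K+1),\qquad Y(t)=\big(\zeta(t+i/M)\big)_{i=0}^{M-1}\quad(0\le t\le K).$$
Only one factor of $\zeta$ moves at a time, so $Y$ is affine between consecutive multiples of $1/M$. Set $y_j=Y(j/M)$ for $0\le j\le N:=(K-1)M$.

The map $J$, inner products and $\ell_q$ norms all factor over tensor products. Thus $\langle\zeta(t'),J\zeta(t)\rangle$ and $\langle\zeta'(t'),J\zeta(t)\rangle$ are products of positive numbers. Hence $\langle z_j,W(Y(t))\rangle>0$ for all $j$ and $t$, which gives (C1).

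For $0\le\tau\le K-j/M$, let
$$Q_j(\tau)=\langle z_j,W(Y(j/M+\tau))\rangle/m_j.$$
We claim that, for small $\varepsilon$,
$$Q_j(\tau)>1\ \text{ for all $j$ and }\tau>0,\qquad Q_j(\tau)>c\ \text{ for }j\ge1\text{ and }\tau\ge1.\tag{10}$$
The first inequality implies (C2).

**Formulas for the pairings.** For an integer $l$ and $s\in[0,1]$, we have $\|\zeta(l+s)\|_q^q=\Lambda^lF(s)$. Therefore $\|Y(t+1)\|_q^q=\Lambda\|Y(t)\|_q^q$. Away from the vertices, we also get
$$\varepsilon h_--O(\varepsilon^2)\le\frac d{dt}\log\|Y(t)\|_q\le O(\varepsilon).\tag{11}$$
Let $G(t)=\langle\zeta(0),J\zeta(t)\rangle$, so that $G(l+s)=(\Lambda-f(1))^l(F(s)-sf(s))$.

For $j\ge1$ and $0\le i<M$, write $(j+i)/M=l_i+s_i$ with $l_i$ an integer and $s_i\in\{1/M,\dots,1\}$. Each value of $s_i$ occurs once, and the $l_i$ differ by at most one. Factoring the inner products gives
$$\langle z_j,JY(j/M+\tau)\rangle=\frac1M\sum_i\Lambda^{l_i}f(\sigma(s_i+\tau))\,G\big((s_i+\tau-1)_+\big).\tag{12}$$
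Similarly, for $z_0=Y(0)$,
$$\langle z_0,JY(\tau)\rangle=\sum_i\big\langle\xi(i/M),J\xi(\sigma(i/M+\tau))\big\rangle\,G\big((i/M+\tau-1)_+\big).$$
In both cases, for $\tau\ge1$,
$$\frac{Q_j(\tau+1)}{Q_j(\tau)}=\Lambda^{\beta^*/q-1}(\Lambda-f(1))=1+\varepsilon\Big(\beta^*\int_0^1h-h(1)\Big)+O(\varepsilon^2)>1.$$
So it suffices to prove (10) for $0<\tau\le2$.

**The case $j\ge1$.** The factors $G$ in (12) are $1+O(\varepsilon\tau)$. By (11), the factor $\|Y\|_q^{\beta^*-q}$ in $W$ also changes by $1+O(\varepsilon\tau)$. Since $f-\varepsilon h$ is nondecreasing and $O(\varepsilon^2)$, we obtain
$$Q_j(\tau)\ge(1-O(\varepsilon\tau))\big(1+(1-O(\varepsilon))\Delta(\tau)\big),$$
where
$$\Delta(\tau)=\frac1{Mh_+}\sum_{i=1}^M\big[h(\sigma(i/M+\tau))-h(i/M)\big].$$
The function $\Delta$ does not depend on $\varepsilon$. Since $h$ is strictly increasing and $h'(1/M)=(q-1)x^2(1+x/M)^{q-2}>0$, the ratio $\Delta(\tau)/\tau$ has a positive lower bound on $(0,2]$. For $\tau\ge1$, we have $1+\Delta(\tau)=h(1)/h_+>c$ by (9). Both parts of (10) follow for small $\varepsilon$.

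**The case $j=0$.** Here
$$Q_0(\tau)=\frac{\|Y(\tau)\|_q^{\beta^*}}{\|Y(0)\|_q^{\beta^*}}\left(1-\frac{\langle Y(\tau)-Y(0),JY(\tau)\rangle}{\|Y(\tau)\|_q^q}\right).$$
For $t,t'\le3$, factoring gives $\langle\zeta'(t'),J\zeta(t)\rangle\le\varepsilon h(1)+O(\varepsilon^2)$. Also $\|Y(\tau)\|_q^q\ge M$. So the subtracted fraction is at most $\tau(\varepsilon h(1)+O(\varepsilon^2))$. By (11) and (9),
$$\log Q_0(\tau)\ge\varepsilon\tau\big(\beta^*h_--h(1)-O(\varepsilon)\big)>0.$$
This completes the proof of (10).

**The value.** By (10) and the positivity of all the pairings, the vector $u=W(Y(K))/c+v_0$ is feasible. With $\lambda=\Lambda^{(\beta^*-1)/q}>1$, it satisfies
$$\|u\|_p\le\big(\lambda/c+\lambda^{1-K}\big)\|v_N\|_p.$$
Let $K\to\infty$ and then $\varepsilon\to0$, so that $\lambda\to1$. The value is at least $c-o(1)$. ∎

## Appendix D. Proofs for Section 3.1

**Theorems 4(a), 4(b), 5(a) and 6.** The upper bounds are Lemma 7 and Proposition 8(a,b). The lower bounds follow by applying Proposition 10(a) to the chains of Proposition 11. Theorem 4(a) uses part (c), Theorem 4(b) uses part (b) with $p=2$, and Theorem 5(a) uses part (a). Theorem 6 follows from Propositions 10(b) and 11(c). ∎

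**Theorem 5(b).** Let $0<c<\kappa_2(\beta)$. By Theorem 4(a,b) and Proposition 11(b,c), the Euclidean potential on some $\mathbb R^m$ has a chain of value greater than $c$. Take the dataset $(x_i)$ and the number $\delta$ given by Proposition 10(a).

Dvoretzky's theorem (1961) provides $d_0(m,\delta)$ with the following property. For every norm $\|\cdot\|_*$ on $\mathbb R^d$ with $d\ge d_0$, there is a linear map $U:\mathbb R^m\to\mathbb R^d$ such that
$$\|y\|_2\le\|Uy\|_*\le(1+\delta)\|y\|_2\quad\text{for all }y.$$
The dual of the norm $y\mapsto\|Uy\|_*$ is the quotient norm $|v|=\min\{\|w\|:U^\top w=v\}$. It is within a factor $1+\delta$ of the Euclidean norm. The potential $\tilde\psi=|\cdot|^\beta/\beta$ satisfies Assumption 1, because its conjugate $\psi^*\circ U$ is differentiable and strictly convex.

Run MD with $\psi$ and $\ell_\star$ from $w_0=0$ on the separable dataset $(Ux_i)$. Then $\theta_t=U\tilde\theta_t$ for some $\tilde\theta_t\in\mathbb R^m$. The vectors $\tilde w_t=U^\top w_t=\nabla(\psi^*\circ U)(\tilde\theta_t)$ are the MD iterates for $\tilde\psi$ on $(x_i)$. The two runs have the same losses and, by the definition of the quotient norm, the same $\rho_T$. They also have the same norms, since $|\tilde w_t|=\|\theta_t\|_*^{\beta^*-1}=\|w_t\|$. Proposition 10(a) now gives $\kappa(\psi)\ge c$. ∎

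**Theorem 4(c).** The upper bound is Proposition 8(c). For $p\le2$, the lower bound follows from Propositions 10(a) and 11(b). For $p>2$, Theorems 5(b) and 4(b) give $\kappa_p(\beta)\ge\kappa_2(\beta)=2/\sqrt{\beta-1}$ whenever $\beta\le2$. ∎
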